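\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Dmax}{D_{\mathrm{max}}}
\newcommand{\Dl}{D^{\circ}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Sequential Discrimination of Many Quantum Channels\\ with a Common Choi Support}
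\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential discrimination of finitely or infinitely many quantum channels. For every compact family of finite-dimensional channels whose Choi operators have a common support, and every decision problem with finitely many answers, we determine all achievable error exponents under expectation and probabilistic constraints on the number of channel uses. The characterization involves no regularization: it compares the true channel with the Szeg\H{o} means of loops of single-use channels. This gives a quantum counterpart of Chernoff's theorem on the sequential design of experiments. The converse allows arbitrary instruments and quantum memory, while the exponents are approached by measuring independent blocks. The main step is a Stein's lemma with an exponential strong converse for composite, not necessarily convex, alternatives in such a family. We also show that ruling out $m$ alternatives can cost nearly $m$ times as much as ruling out the hardest one, already for qubit states.
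\end{abstract}

\section{Introduction}\label{sec:introduction}

An experimenter who examines an unknown quantum device rarely has only two candidate descriptions of it. The task may be to find which of several faults has occurred, to check a specification, or to locate a parameter within a tolerance. If the experimenter may choose each probe according to earlier observations and stop at any time, how many uses of the device are needed to answer with error probability $\delta$?

For classical devices this was answered by Chernoff~\cite{Chernoff}. If the true channel is $W$ and the channels in a set $\fA$ have to be ruled out, the optimal expected number of uses is asymptotically $\log(1/\delta)$ divided by
\begin{align}\label{eqn:chernoff}
\max_{p}\min_{W'\in\fA}\sum_x p(x)D(W_x\|W'_x).
\end{align}
For two quantum channels, Li, Hirche and Tomamichel~\cite{LHT} showed that block strategies attain the regularized channel relative entropy, and conjectured that general instruments do no better. With three or more hypotheses a new difficulty appears. Measurements that rule out different alternatives are in general incompatible, so one cannot collect the evidence against each alternative separately as in~\eqref{eqn:chernoff}.

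In this work we solve the problem to first order for compact families of finite-dimensional channels whose Choi operators have a common support. For two channels this is the assumption made in~\cite{LHT}. The quantity that replaces~\eqref{eqn:chernoff} is
\begin{align}\label{eqn:intro}
\Dl(\cN\|\fA)=\inf_{\bM}\frac{\Dmax(\cN\|G(\bM))}{\mu\{\zeta:\cM_\zeta\in\fA\}}.
\end{align}
Here $\bM=(\cM_\zeta)$ assigns channels to finitely many arcs of the unit circle, $\mu$ is normalized arc length, and $G(\bM)$ is the matrix geometric mean of the Choi operators that arises in the prediction theory of Szeg\H{o}, Wiener and Masani. The number of arcs is unbounded, but no tensor powers occur. We obtain~\eqref{eqn:intro} from a characterization of the whole region of error exponents, in which each of finitely many answers may have its own exponent under each channel. The region is the same for general instruments and for block strategies. The conjecture of~\cite{LHT} therefore extends to all these problems.

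The proof views the acceptance amplitude of a strategy as a polynomial in the Kraus operators. Jensen's inequality for subharmonic functions then gives the converse. For achievability, Poletsky's description of polynomial hulls provides a polynomial that is small on all alternatives and nearly maximal, on the exponential scale, at the true channel. The main work is to turn it into a measurement that accepts the true channel with probability tending to one.

\paragraph*{Previous Results.}
Chernoff's theorem was extended to infinite families in~\cite{Albert,KieferSacks} and to problems with several correct answers in~\cite{DegenneKoolen}. We take from this literature the idea of first estimating the hypothesis and then verifying it. The sequential discrimination of two quantum states was solved in~\cite{MartinezVargas,LTT}. A sequential test of one state against a set of states, based on a mixture likelihood ratio, was analyzed in~\cite{Simpson}. Continuous families of states were studied in~\cite{Morelli}, where the pairwise relative entropies serve as benchmarks and their attainability for many hypotheses is left open.

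For two channels and a fixed number of uses, the Stein exponent is the regularized channel relative entropy~\cite{WangWilde,Fang}. The strong converse was recently proved in~\cite{GaoJiLiu,WangYang,SchmittSutter}. Together with the converse bounds in~\cite{LHT}, this settles the conjecture for two channels. Our proofs do not use these recent results. For composite hypotheses on states, regularized formulas were obtained in~\cite{BBH} and, in the setting of the generalized Stein's lemma, in~\cite{HayashiYamasaki,Lami}. For composite hypotheses on channels, \cite{BDS} gives a regularized formula for parallel strategies and an upper bound for adaptive ones.

The closest predecessors of~\eqref{eqn:intro} are converse bounds built from the geometric mean of two matrices. Mosonyi, Szil\'agyi and Weiner~\cite{MSW} used this mean to show that the Stein exponent against two states can be smaller than both relative entropies; see also~\cite{FMVW}. Fawzi and Fawzi~\cite{FawziFawzi} used it to define a channel divergence, which corresponds to loops with two values. The mean of a general loop comes from~\cite{WienerMasani} and also describes the complex interpolation of families of Hilbert spaces~\cite{CCRSW}. Representing a strategy by a polynomial is the method of~\cite{Beals}, and a converse to that method in terms of completely bounded norms was given in~\cite{ABP}. The extrapolation in Lemma~\ref{lem:approx} plays a role similar to that of blurring in~\cite{Lami}.

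\paragraph*{Outline.}
Section~\ref{sec:formulation} sets up the problem and defines the information quantities. Section~\ref{sec:main} states the results for sequential strategies and derives them from a theorem on fixed-length tests. That theorem is proved in Section~\ref{sec:fixed}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation}
All channels map $\cL(A)$ to $\cL(B)$, where $A$ and $B$ are Hilbert spaces of finite dimensions $|A|$ and $|B|$. Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $1_{\fA}$ for the indicator function of a set $\fA$. The unnormalized Choi operator of a completely positive map $\Phi$ is $J_\Phi$, and $\Phi\le\Psi$ means $J_\Phi\le J_\Psi$. The open unit disc is $\mathbb{D}$, its boundary is $\mathbb{T}$, and $\mu$ is the uniform probability measure on $\mathbb{T}$.

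An \emph{$n$-use test} is a procedure that calls a channel $n$ times, possibly adaptively and with quantum memory, and then accepts or rejects. Its acceptance probability has the form~\cite{CDP}
\begin{align}\label{eqn:tester}
p(\cM)=\Tr\big[\Xi\, J_\cM^{\otimes n}\big],\qquad \Xi\ge0 .
\end{align}
The test is \emph{parallel} if it applies $\cM^{\otimes n}$ to part of a fixed state and measures the result.

\subsection{The Sequential Discrimination Problem}
The unknown channel belongs to a known nonempty family $\fF$.

\begin{assumption}\label{ass}
The family $\fF$ is compact and the operators $J_\cM$, $\cM\in\fF$, have the same support.
\end{assumption}

The support condition says that the max-divergence between any two members of $\fF$ is finite. It holds, for instance, when all Choi operators are positive definite. Families of states correspond to $|A|=1$.

There is a finite set of answers $\{1,\dots,m\}$. A \emph{sequential strategy} holds a quantum memory of arbitrary size. At each step it applies an instrument, chosen according to the earlier outcomes, to the memory and the latest channel output. Depending on the outcome, it either stops with an answer $d$ or sends part of the residual state through the channel. We denote the number of channel uses by $T$, and probabilities and expectations under the channel $\cM$ by $\P_\cM$ and $\E_\cM$. A \emph{block strategy} only performs parallel experiments on blocks of channel uses, and keeps no quantum system from one block to the next.

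A \emph{rate function} is an upper semicontinuous function $R:\fF\to[0,\infty)$. It is bounded, and we extend it by zero to channels outside $\fF$. A \emph{budget} is a lower semicontinuous function $b:\fF\to(0,\infty)$. The constraints of~\cite{LHT} correspond to $b=1$. General budgets allow the number of uses to depend on the true channel.

\begin{definition}[Error Exponent Regions]
A tuple of rate functions $(R_1,\dots,R_m)$ belongs to $\mathcal{A}_{\mathrm{E}}(b)$ if, for every $\eta>0$ and all sufficiently large $n$, there is a sequential strategy with
\begin{align}\label{eqn:errors}
\P_\cM(d=a)\le e^{-n(R_a(\cM)-\eta)}\qquad\text{for all $a$ and all }\cM\in\fF
\end{align}
that satisfies the \emph{expectation constraint} $\E_\cM[T]\le nb(\cM)$ for all $\cM\in\fF$. For $0<\eps<1$, the region $\mathcal{A}_{\mathrm{P}}(\eps,b)$ is defined in the same way with the \emph{probabilistic constraint} $\P_\cM(T>nb(\cM))\le\eps$ for all $\cM\in\fF$.
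\end{definition}

Setting $R_a(\cM)=0$ expresses that $a$ is an acceptable answer for $\cM$.

\subsection{Information Quantities}
For a channel $\cN$ and a positive semidefinite operator $G$, let
\begin{align*}
\Dmax(\cN\|G)=\inf\{c:J_\cN\le e^cG\}.
\end{align*}
We write $D^\infty(\cN\|\cM)=\lim_n\frac1n\sup_\varphi D(\cN^{\otimes n}(\varphi)\|\cM^{\otimes n}(\varphi))$, where $D$ is the quantum relative entropy and the input $\varphi$ may include a reference system.

A \emph{loop} $\bM=(\cM_\zeta)_{\zeta\in\mathbb{T}}$ is a map from $\mathbb{T}$ to the set of all channels from $A$ to $B$ that is constant on each arc of some finite partition. Its values need not lie in $\fF$. Its \emph{Szeg\H{o} mean} $G(\bM)$ is defined on row vectors $v$ by
\begin{align}\label{eqn:szego}
v\,G(\bM)\,v^\dagger=\inf_{y(0)=v}\int y(\zeta)\,J_{\cM_\zeta}\,y(\zeta)^\dagger\dd\mu(\zeta),
\end{align}
where $y$ runs over row vectors whose entries are polynomials in $\zeta$. The right-hand side is a squared distance to a subspace, so it defines a positive semidefinite operator. Constant $y$ gives $G(\bM)\le\int J_{\cM_\zeta}\dd\mu$. Taking traces, we see that $\Dmax(\cN\|G(\bM))\ge0$.

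If $Y$ is a bounded holomorphic matrix function on $\mathbb{D}$, then $\|y(0)Y(0)\|^2\le\int\|yY\|^2\dd\mu$. Hence
\begin{align}\label{eqn:minorant}
YY^\dagger\le J_{\cM_\zeta}\ \text{ a.e.\ on }\mathbb{T}\quad\Longrightarrow\quad Y(0)Y(0)^\dagger\le G(\bM).
\end{align}

\begin{definition}
For $\cN\in\fF$, let $\cR(\cN)$ be the set of rate functions $R$ such that
\begin{align}\label{eqn:loop}
\int R(\cM_\zeta)\dd\mu(\zeta)\le\Dmax(\cN\|G(\bM))\qquad\text{for every loop }\bM.
\end{align}
For a nonempty closed set $\fA\subset\fF$, let $\Dl(\cN\|\fA)=\max\{r\ge0:r1_\fA\in\cR(\cN)\}$.
\end{definition}

The set $\cR(\cN)$ is convex, and $\Dl$ is given by~\eqref{eqn:intro}, with the infimum over loops for which the denominator is positive. A constant loop $\cM$ has mean $J_\cM$. Under Assumption~\ref{ass} this shows that $\Dl$ is finite. It also shows that $R(\cN)=0$ for all $R\in\cR(\cN)$.

\begin{remark}
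For commuting positive definite Choi operators, Szeg\H{o}'s theorem gives $G(\bM)=\exp\int\log J_{\cM_\zeta}\dd\mu$. The mean is covariant under congruence, so for a loop with two positive definite values it is their weighted geometric mean. This is the mean used in~\cite{MSW,FawziFawzi}.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Error Exponents for General Sequential Strategies}

\begin{thm}\label{thm:main}
Let $\fF$ satisfy Assumption~\ref{ass} and let $b$ be a budget. Then for every $0<\eps<1$,
\begin{align*}
\mathcal{A}_{\mathrm{E}}(b)=\mathcal{A}_{\mathrm{P}}(\eps,b)=\left\{(R_1,\dots,R_m):\begin{array}{c}\text{for every $\cN\in\fF$ there is an answer $a$}\\ \text{with }R_a/b(\cN)\in\cR(\cN)\end{array}\right\}.
\end{align*}
Every tuple in this region is achieved by block strategies whose block lengths depend on the slack $\eta$ but not on $n$.
\end{thm}

The proof rests on the following theorem, which we prove in Section~\ref{sec:fixed}.

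\begin{thm}\label{thm:fixed}
Let $\fF$ satisfy Assumption~\ref{ass} and let $\cN\in\fF$.
\begin{itemize}
\item[(i)] If $R\in\cR(\cN)$ and $\eta>0$, there are parallel $n$-use tests with $p_n(\cN)\to1$ and, for all large $n$,
\begin{align*}
p_n(\cM)\le e^{-n(R(\cM)-\eta)}\qquad\text{for all }\cM\in\fF.
\end{align*}
\item[(ii)] For every $n$-use test and every loop with $\Dmax(\cN\|G(\bM))<\infty$,
\begin{align}\label{eqn:jensen}
\log p(\cN)\le n\Dmax(\cN\|G(\bM))+\int\log p(\cM_\zeta)\dd\mu(\zeta).
\end{align}
In particular, for every rate function $R\notin\cR(\cN)$ there is $c>0$ such that $p\le e^{-nR}$ on $\fF$ implies $p(\cN)\le e^{-cn}$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with achievability. Let $(R_1,\dots,R_m)$ belong to the right-hand side, let $R_{\max}$ bound all $R_a$, and fix $0<\eta<1/4$. For each $\cN\in\fF$ choose an answer $a=a(\cN)$ with $R_a/b(\cN)\in\cR(\cN)$. Theorem~\ref{thm:fixed}(i) gives a parallel test with $l=l(\cN)\ge b(\cN)/\eta$ uses such that
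\begin{align*}
p(\cN)>1-\eta,\qquad p(\cM)\le\exp\Big(-\frac{l}{b(\cN)}\big(R_a(\cM)-\eta\big)\Big)\quad\text{for all }\cM\in\fF.
\end{align*}
To \emph{verify} $\cN$, we repeat this test $j=\lfloor(1-2\eta)nb(\cN)/l\rfloor$ times, and declare success if at least $(1-2\eta)j$ repetitions accept. The set
\begin{align*}
U_\cN=\{\cM\in\fF:p(\cM)>1-\eta,\ b(\cM)>(1-\eta)b(\cN)\}
\end{align*}
is an open neighborhood of $\cN$ in $\fF$. For $\cM\in U_\cN$ the verification takes at most $(1-\eta)nb(\cM)$ uses. By Hoeffding's inequality it succeeds with probability $1-o(1)$, uniformly on $U_\cN$.

For large $n$ we have $j\le\eta n$ and $(1-4\eta)n\le(1-2\eta)jl/b(\cN)\le n$. Hence under any $\cM\in\fF$ the success probability is at most
\begin{align}\label{eqn:verify}
2^jp(\cM)^{(1-2\eta)j}\le\exp\big(-nR_a(\cM)+n\eta(4R_{\max}+2)\big).
\end{align}

Choose a finite subcover $U_{\cN_1},\dots,U_{\cN_q}$ of $\fF$. The strategy proceeds in independent rounds. Each round spends $\lceil\sqrt n\rceil$ uses on single-use tomography. Using the estimate and a Lebesgue number of the cover, it selects an index $i$ such that the true channel lies in $U_{\cN_i}$ with probability $1-o(1)$, uniformly on $\fF$. It then verifies $\cN_i$. On success the strategy stops with the answer $a(\cN_i)$, and otherwise it starts a new round.

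Uniformly in $\cM\in\fF$, a round succeeds with probability $1-o(1)$. Its expected length is at most $(1-\eta)nb(\cM)+o(n)$, because only finitely many verifications occur and each has length $O(n)$. Since $\min b>0$, it follows that $\E_\cM[T]\le nb(\cM)$ for large $n$, and that $\P_\cM(T>nb(\cM))\to0$ uniformly. The probability $\P_\cM(d=a)$ equals the probability that one round ends with the answer $a$, divided by the probability that it succeeds. For large $n$ it is therefore at most twice the right-hand side of~\eqref{eqn:verify}. As $\eta$ is arbitrary, this proves achievability under both constraints.

We turn to the converse. Let $(R_1,\dots,R_m)$ be achievable, fix $\cN\in\fF$ and $\eta>0$, and put $k=\lfloor(1+\eta)nb(\cN)\rfloor$. Under the expectation constraint, Markov's inequality gives $\P_\cN(T\le k)\ge\eta/(1+\eta)$. Under the probabilistic constraint, $\P_\cN(T\le k)\ge1-\eps$. In either case, for large $n$ some answer $a$ satisfies
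\begin{align*}
\P_\cN(T\le k,\ d=a)\ge e^{-n\eta}.
\end{align*}
This event defines a $k$-use test. By~\eqref{eqn:errors} its acceptance probability is at most $e^{-n(R_a(\cM)-\eta)}$ on $\fF$, and this bound is trivially true outside $\fF$. Thus~\eqref{eqn:jensen} gives
\begin{align*}
\int R_a(\cM_\zeta)\dd\mu\le(1+\eta)\,b(\cN)\,\Dmax(\cN\|G(\bM))+2\eta\qquad\text{for every loop }\bM.
\end{align*}
One answer $a$ occurs for a sequence of values of $\eta$ tending to zero. For this answer, $R_a/b(\cN)\in\cR(\cN)$.
\end{proof}

We now specialize the theorem to three standard problems. The first is the direct extension of~\cite{LHT}.

\begin{cor}\label{cor:finite}
Let $\cN_1,\dots,\cN_m$ be distinct channels whose Choi operators have a common support, and let $b=1$. Let $R_{ij}>0$ for $i\ne j$ be the required exponent of $\P_{\cN_j}(d=i)$. These exponents are achievable, under either constraint, if and only if
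\begin{align*}
\sum_{j\ne i}R_{ij}\,\mu\{\zeta:\cM_\zeta=\cN_j\}\le\Dmax(\cN_i\|G(\bM))\qquad\text{for every $i$ and every loop }\bM.
\end{align*}
\end{cor}
\begin{proof}
Put $R_i(\cN_j)=R_{ij}$ and $R_i(\cN_i)=0$. For $a\ne i$ we have $R_a(\cN_i)>0$, so $R_a\notin\cR(\cN_i)$. The condition in Theorem~\ref{thm:main} thus reads $R_i\in\cR(\cN_i)$ for all $i$.
\end{proof}

Next we consider Chernoff's problem. For each answer $a$, let $\fA_a\subset\fF$ be the set of channels for which $a$ is wrong. A strategy is \emph{$\delta$-correct} if $\P_\cM(d=a)\le\delta$ whenever $\cM\in\fA_a$. We will use the bound
\begin{align}\label{eqn:positive}
\Dl(\cN\|\fA)\ge c_{A,B}\min_{\cM\in\fA}\|J_\cN-J_\cM\|^2,
\end{align}
where $c_{A,B}>0$ depends only on the dimensions. It follows from Theorem~\ref{thm:fixed}(ii), since by Hoeffding's inequality a test based on tomography attains such an exponent.

\begin{cor}\label{cor:chernoff}
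Let $\fF$ satisfy Assumption~\ref{ass}, and let $\fA_1,\dots,\fA_m\subset\fF$ be nonempty closed sets with empty intersection. Put $D^*(\cN)=\max_a\Dl(\cN\|\fA_a)$. Every family of $\delta$-correct strategies satisfies
\begin{align*}
\liminf_{\delta\to0}\frac{\E_\cN[T]}{\log(1/\delta)}\ge\frac1{D^*(\cN)}\qquad\text{for every }\cN\in\fF.
\end{align*}
There is one family of $\delta$-correct block strategies for which the ratio converges to $1/D^*(\cN)$ for every $\cN\in\fF$.
\end{cor}
\begin{proof}
By~\eqref{eqn:positive}, $D^*$ is positive. For a fixed loop, $\cN\mapsto\Dmax(\cN\|G(\bM))$ is either continuous or identically infinite on $\fF$. Hence $D^*$ is upper semicontinuous and $b=1/D^*$ is a budget. For achievability, apply Theorem~\ref{thm:main} with this budget, $R_a=1_{\fA_a}$ and $n=\lceil\log(1/\delta)/(1-\eta)\rceil$, and let $\eta$ tend to zero slowly.

For the converse, suppose that $\E_\cN[T]\le b_0\log(1/\delta)$ along a sequence $\delta\to0$. The converse proof of Theorem~\ref{thm:main} uses the constraint only at $\cN$. With $\log(1/\delta)$ in place of $n$, it gives $1_{\fA_a}/b_0\in\cR(\cN)$ for some $a$. Hence $b_0\ge1/D^*(\cN)$.
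\end{proof}

The third consequence concerns the adaptive composite problem of~\cite{BDS}, with the same channel in every use.

\begin{cor}\label{cor:stein}
Let $\fN$ and $\fA$ be disjoint nonempty compact sets of channels whose Choi operators all have the same support. Let $\beta_n(\eps)$ be the infimum of $\max_{\fA}p$ over all adaptive $n$-use tests with $p\ge1-\eps$ on $\fN$. Then for every $0<\eps<1$,
\begin{align*}
\lim_{n\to\infty}\frac1n\log\frac1{\beta_n(\eps)}=\inf_{\cN\in\fN}\Dl(\cN\|\fA).
\end{align*}
\end{cor}
\begin{proof}
Let $r$ be the right-hand side and $\fF=\fN\cup\fA$. By~\eqref{eqn:positive} and Theorem~\ref{thm:main}, the pair $(r1_\fA,c1_\fN)$ lies in $\mathcal{A}_{\mathrm{P}}(\eps/2,1)$ for some $c>0$. Accepting on the event $\{T\le n,\ d=1\}$ proves achievability. The converse is Theorem~\ref{thm:fixed}(ii), applied at each $\cN\in\fN$.
\end{proof}

\subsection{Comparison with the Pairwise Bounds}
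For classical sources,~\eqref{eqn:chernoff} is the smallest of the pairwise relative entropies. Likewise, the fixed-length Chernoff exponent of finitely many quantum states is the smallest pairwise exponent~\cite{KeLi}. It is known that the quantum Stein exponent does not follow this rule~\cite{MSW}. The next result determines how large the discrepancy can be.

\begin{pr}\label{pr:pairwise}
Let $\cN,\cM_1,\dots,\cM_m$ be distinct channels whose Choi operators have a common support, and let $\fA=\{\cM_1,\dots,\cM_m\}$. Then
\begin{align}\label{eqn:pairwise}
\max_j\frac1{D^\infty(\cN\|\cM_j)}\le\frac1{\Dl(\cN\|\fA)}\le\sum_{j=1}^m\frac1{D^\infty(\cN\|\cM_j)}.
\end{align}
Moreover, for every $m\ge2$ and $\eta>0$ there are full-rank qubit states $\rho,\sigma_1,\dots,\sigma_m$ with
\begin{align*}
\Dl(\rho\|\{\sigma_1,\dots,\sigma_m\})\le\frac{1+\eta}{m}\min_jD(\rho\|\sigma_j).
\end{align*}
\end{pr}
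\begin{proof}
By Theorem~\ref{thm:fixed}, $\Dl(\cN\|\{\cM_j\})$ is the Stein exponent for parallel tests, which equals $D_j:=D^\infty(\cN\|\cM_j)$~\cite{WangWilde}. This gives the first inequality. The convex set $\cR(\cN)$ contains the functions $D_j1_{\{\cM_j\}}$. Averaging them with weights proportional to $1/D_j$ gives the second.

For the example, fix $0<\kappa<1/2$ and let $L$ be large. For $z\in\mathbb{C}$ put
\begin{align*}
|v_z\rangle=|0\rangle+z|1\rangle,\qquad\omega_z=|v_z\rangle\langle v_z|+e^{-L}I .
\end{align*}
Let $z_1,\dots,z_m$ be the zeros of $w(z)=z^m-\kappa^m$, and let $\rho$ and $\sigma_j$ be the normalizations of $\omega_1$ and $\omega_{z_j}$. On the vector orthogonal to $|v_{z_j}\rangle$, the state $\sigma_j$ has eigenvalue at most $e^{-L}$ and $\rho$ has weight at least $1/2-\kappa$. Hence
\begin{align}\label{eqn:exlower}
D(\rho\|\sigma_j)\ge(1/2-\kappa)L-\log2 .
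\end{align}

Let $r<\Dl(\rho\|\{\sigma_j\})$. Theorem~\ref{thm:fixed}(i) gives operators $0\le\Pi_n\le I$ with $\Tr[\Pi_n\rho^{\otimes n}]\to1$ and $\Tr[\Pi_n\sigma_j^{\otimes n}]\le e^{-nr}$. Since $\omega_z=Y(z)Y(z)^\dagger$ with $Y$ holomorphic, the function
\begin{align*}
u_n(z)=\frac1n\log\Tr[\Pi_n\omega_z^{\otimes n}]
\end{align*}
is subharmonic. We bound it on level sets of $|w|$.

There is $t_0=-L/2-O_{\kappa,m}(1)$ such that every $z$ with $|w(z)|=e^{t_0}$ lies within $e^{-L/2}$ of some $z_j$. At such points $\omega_z\le3\omega_{z_j}\le12\sigma_j$, so $u_n\le\log12-r$. On any level set $|w|=e^t$, the bound $u_n(z)\le\log\Tr\omega_z$ gives
\begin{align*}
u_n\le g(t):=\log\big(1+2e^{-L}+(e^t+\kappa^m)^{2/m}\big).
\end{align*}
At $t_1=\log w(1)$ we have $u_n(1)\to g(t_1)>0$ and $g'(t_1)\le1/m$. For $t>t_1$, the maximum principle on $\{e^{t_0}<|w|<e^t\}$, where $\log|w|$ is harmonic, yields
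\begin{align*}
(t-t_0)\,u_n(1)\le(t-t_1)(\log12-r)+(t_1-t_0)\,g(t).
\end{align*}
Letting $n\to\infty$ and then $t\downarrow t_1$, we obtain
\begin{align*}
r\le\log12+\frac{t_1-t_0}{m}=\frac{L}{2m}+O_{\kappa,m}(1).
\end{align*}
Comparing with~\eqref{eqn:exlower}, first taking $\kappa$ small and then $L$ large, proves the claim.
\end{proof}

By Corollary~\ref{cor:chernoff}, identifying $\rho$ among these $m+1$ states takes almost as many samples as running $m$ binary tests one after another, whatever collective measurements are used.

\section{Results for Fixed-Length Tests}\label{sec:fixed}

In this section we prove Theorem~\ref{thm:fixed}. We use three classical theorems of complex analysis. The \emph{polynomial hull} $\widehat K$ of a compact set $K\subset\mathbb{C}^N$ consists of the points $x$ with $|P(x)|\le\max_K|P|$ for every polynomial $P$.
\begin{itemize}
\item \emph{Poletsky's theorem}~\cite{Poletsky,LarussonSigurdsson}. Let $\Omega$ be an open ball containing $K$ and let $x\in\widehat K$. For every open $U\supset K$ and every $\eps>0$ there is a map $f:\overline{\mathbb{D}}\to\Omega$, continuous and holomorphic on $\mathbb{D}$, with $f(0)=x$ and $\mu\{\zeta:f(\zeta)\notin U\}<\eps$.
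\item \emph{Cartan's extension theorem}~\cite[Chapter VII]{Hormander}. If $\Omega\subset\mathbb{C}^N$ is open and convex and $\mathcal{Y}$ is a complex linear subspace, every holomorphic function on $\Omega\cap\mathcal{Y}$ extends holomorphically to $\Omega$.
\item \emph{The Wiener--Masani theorem}~\cite{WienerMasani}. If $J$ is a measurable matrix function on $\mathbb{T}$ with $cI\le J\le CI$ for some $c,C>0$, then $J=WW^\dagger$ almost everywhere, where $W$ and $W^{-1}$ are bounded and holomorphic on $\mathbb{D}$.
\end{itemize}

\subsection{From Loops to Polynomials}

Fix $\cN\in\fF$ and a Stinespring isometry $V=\sum_iK_i\otimes|i\rangle:A\to B\otimes E$ for it with linearly independent Kraus operators. For $h\in\cL(E)$ write $hV=(I_B\otimes h)V$ and
\begin{align*}
\Phi_h(X)=\Tr_E\big[hVX(hV)^\dagger\big].
\end{align*}
If $\mathbf{K}$ is the matrix whose columns are the vectorized $K_i$, then
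\begin{align}\label{eqn:choi}
J_{\Phi_h}=(\mathbf{K}h^{\mathsf T})(\mathbf{K}h^{\mathsf T})^\dagger=\mathbf{K}(h^\dagger h)^{\mathsf T}\mathbf{K}^\dagger .
\end{align}
The matrix $\mathbf{K}$ is injective and its range is the common support. Thus $\Phi_h\le\Phi_{g}$ if and only if $h^\dagger h\le g^\dagger g$. Each $\cM\in\fF$ equals $\Phi_{h_\cM}$ for a unique positive definite $h_\cM$, which depends continuously on $\cM$.

We use the following norms on $\cL(E)$:
\begin{align*}
\|h\|_V=\|hV\|,\qquad\|h\|_\cM=\|hh_\cM^{-1}\|\quad(\cM\in\fF).
\end{align*}
By compactness they are equivalent to the operator norm, uniformly in $\cM$. We have $\Phi_h\le\|h\|_\cM^2\,\cM$, and $\|h\|_V\le\|h\|_\cM$ because $h_\cM V$ is an isometry. If $\|h\|_V\le1$, then $\Phi_h$ is trace-nonincreasing and so is dominated by some channel. For a homogeneous polynomial $P$ in the entries of $h$, let $\|P\|_V$ and $\|P\|_\cM$ be the maxima of $|P|$ on the respective unit balls. Then $\|P\|_\cM\le\|P\|_V$.

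In the next three lemmas $R\in\cR(\cN)$ is fixed and $R_{\max}=\max R$.

\begin{lem}\label{lem:hull}
For every $s>0$ there is a homogeneous polynomial $P$ of some degree $k\ge1$ with
\begin{align*}
|P(I)|\ge e^{-ks},\qquad\|P\|_V\le1,\qquad\|P\|_\cM\le e^{-kR(\cM)/2}\quad\text{for all }\cM\in\fF.
\end{align*}
\end{lem}
\begin{proof}
Let
\begin{align*}
\gamma(h)=\min\Big\{\|h\|_V,\ \inf_{\cM\in\fF}e^{-R(\cM)/2}\|h\|_\cM\Big\}.
\end{align*}
As an infimum of uniformly equivalent norms, $\gamma$ is continuous and $K=\{\gamma\le1\}$ is compact. We first show that $e^{s/2}I\notin\widehat K$.

Suppose otherwise. Apply Poletsky's theorem with $U=\{\gamma<e^\eps\}$ and small $\eps$. Since $\gamma$ is bounded on the fixed ball $\Omega$, we obtain $f$ with
\begin{align*}
f(0)=e^{s/2}I,\qquad\int\log^+\gamma(f)\dd\mu<s/4 .
\end{align*}
We claim that every $\zeta_0\in\mathbb{T}$ has a neighborhood on which, for one channel $\cM$ and one number $c$,
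\begin{align}\label{eqn:local}
\Phi_{f(\zeta)}\le e^c\cM,\qquad c\le R(\cM)+2\log^+\gamma(f(\zeta))+s/4 .
\end{align}
Put $h=f(\zeta_0)$ and $c_0=2\log^+\gamma(h)+s/8$, so that $\gamma(h)^2<e^{c_0}$. If $\|h\|_\cM^2<e^{R(\cM)+c_0}$ for some $\cM\in\fF$, take this $\cM$ and $c=R(\cM)+c_0$. Otherwise $\|h\|_V^2<e^{c_0}$. We then choose $g$ with $g^\dagger g>h^\dagger h$ and $\|g\|_V^2\le e^{c_0}$, a channel $\cM\ge e^{-c_0}\Phi_g$, and $c=c_0$. In both cases~\eqref{eqn:local} holds near $\zeta_0$ by continuity.

By compactness of $\mathbb{T}$ there are a loop $\bM$ and a step function $c(\zeta)$ satisfying~\eqref{eqn:local} everywhere. Hence $\int c\dd\mu<\int R(\cM_\zeta)\dd\mu+s$. Let $w$ be the scalar outer function with $|w|^2=e^{-c}$ on $\mathbb{T}$, so that $|w(0)|^2=\exp(-\int c\dd\mu)$. By~\eqref{eqn:choi}, the function $Y=w\,\mathbf{K}f^{\mathsf T}$ satisfies $YY^\dagger\le J_{\cM_\zeta}$. Now~\eqref{eqn:minorant} gives
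\begin{align*}
\Dmax(\cN\|G(\bM))\le\int c\dd\mu-s<\int R(\cM_\zeta)\dd\mu,
\end{align*}
contradicting~\eqref{eqn:loop}.

It follows that some homogeneous $P$ satisfies $|P(e^sI)|>\max_K|P|$. Indeed, $K$ is invariant under multiplication by phases, so the homogeneous parts of any polynomial $Q$ are bounded on $K$ by $\max_K|Q|$. If there were no such $P$, we would have $|Q(e^{s/2}I)|\le(1-e^{-s/2})^{-1}\max_K|Q|$ for every $Q$. Applying this to powers of $Q$ would give $e^{s/2}I\in\widehat K$. Normalizing $P$ so that $\max_K|P|=1$ proves the lemma.
\end{proof}

The next step makes the maximum over the $V$-ball lie exactly at $I$. Let $\omega=\Tr_B[VV^\dagger]/|A|$. This state is positive definite because the $K_i$ are linearly independent. Put
\begin{align*}
\ell(h)=\Tr[\omega h],\qquad h_\perp=h-\ell(h)I,\qquad x(h)^2=\Tr[\omega h_\perp^\dagger h_\perp].
\end{align*}
Then $\|h_\perp\|\le C_0\,x(h)$ for a constant $C_0$ depending only on $V$, and
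\begin{align}\label{eqn:pythagoras}
|\ell(h)|^2+x(h)^2=\Tr[\omega h^\dagger h]\le\|h\|_V^2 .
\end{align}

\begin{lem}\label{lem:peak}
For every $\eta>0$ there is a homogeneous polynomial $Q$ of some degree $k\ge1$ with
\begin{align}\label{eqn:peak}
Q(I)=\|Q\|_V=1,\qquad\|Q\|_\cM\le e^{-k(R(\cM)-\eta)/2}\quad\text{for all }\cM\in\fF.
\end{align}
\end{lem}
\begin{proof}
Fix an integer $q\ge1$ with $2(3+R_{\max})/(q+2)\le\eta$. Let $s\le1/q$ be small, and let $P$ be given by Lemma~\ref{lem:hull}, with degree $j$. Put $P_1=P^q\ell^j$. Let $g$ maximize $|P_1|$ on $\{\|h\|_V\le1\}$, with its phase chosen so that $\ell(g)\ge0$. Then
\begin{align*}
\ell(g)^j\ge|P_1(g)|\ge|P_1(I)|\ge e^{-jqs}.
\end{align*}
By~\eqref{eqn:pythagoras}, $e^{-qs}\le\ell(g)\le1$ and $x(g)^2\le2qs$. Thus $\|g-I\|=O(\sqrt{qs})$, independently of $j$, and $g$ is invertible for small $s$.

Define the linear map
\begin{align*}
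\Theta(h)=\ell(h)\,g+(g^\dagger)^{-1}h_\perp .
\end{align*}
It sends $I$ to $g$ and tends to the identity map as $s\to0$. The factor $(g^\dagger)^{-1}$ is chosen so that the terms linear in $h_\perp$ cancel in the identity
\begin{align*}
\Theta(h)^\dagger\Theta(h)-h^\dagger h=|\ell(h)|^2(g^\dagger g-I)+h_\perp^\dagger\big((g^\dagger g)^{-1}-I\big)h_\perp .
\end{align*}
Since $V^\dagger g^\dagger gV\le I$, the first term on the right is negative semidefinite after compression by $V$. The second has norm $O(\sqrt{qs})\,x(h)^2$. For sufficiently small $s$ we therefore have, for all $h$ and all $\cM\in\fF$,
\begin{align}\label{eqn:theta}
\|\Theta(h)\|_V^2\le\|h\|_V^2+\frac{x(h)^2}{q+1},\qquad\|\Theta(h)\|_\cM\le e^{1/q}\|h\|_\cM .
\end{align}
The second bound uses the uniform equivalence of the norms $\|\cdot\|_\cM$.

Now let
\begin{align*}
Q(h)=\frac{P_1(\Theta(h))\,\ell(h)^j}{P_1(g)},
\end{align*}
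which has degree $k=j(q+2)$ and satisfies $Q(I)=1$. If $\|h\|_V\le1$ and $x=x(h)$, then the choice of $g$, together with~\eqref{eqn:pythagoras} and~\eqref{eqn:theta}, gives
\begin{align*}
|Q(h)|^2\le\Big[\Big(1+\frac{x^2}{q+1}\Big)^{q+1}(1-x^2)\Big]^j\le1 .
\end{align*}
Finally, $\|\ell\|_\cM\le1$, so
\begin{align*}
\log\|Q\|_\cM\le jqs+\frac{j(q+1)}{q}-\frac{jqR(\cM)}2\le-\frac{kR(\cM)}2+j(3+R_{\max}).
\end{align*}
By the choice of $q$ this proves~\eqref{eqn:peak}.
\end{proof}

A polynomial as in~\eqref{eqn:peak} need not be the amplitude of any test. A power of a linear form of norm one is such an amplitude. We now pass from the former to the latter by analytic continuation.

\begin{lem}\label{lem:approx}
For every $\eta>0$ there are a linear form $\lambda$ with $\lambda(I)=\|\lambda\|_V=1$, an integer $k$ and a number $c>0$ with the following property. For every large multiple $n$ of $k$, some homogeneous polynomial $H_n$ of degree $n$ satisfies
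\begin{align*}
\|H_n-\lambda^n\|_V\le e^{-cn},\qquad\|H_n\|_\cM\le e^{-n(R(\cM)-\eta)/2}\quad\text{for all }\cM\in\fF.
\end{align*}
\end{lem}
\begin{proof}
We prove the statement with $3\eta$ in place of $\eta$. Apply Lemma~\ref{lem:peak} with $\eta/2$, and let $Q_0$ be a power of the resulting polynomial. If the power is high enough, then $Q=Q_0\ell$ satisfies~\eqref{eqn:peak}. Let $k$ be the degree of $Q$.

Let $\lambda_0$ be the differential of $Q_0$ at $I$, divided by $k-1$. Euler's identity gives $\lambda_0(I)=1$. The bound $|Q_0(I+zh)|\le(1+|z|\,\|h\|_V)^{k-1}$ for small complex $z$ gives $\|\lambda_0\|_V\le1$. Put
\begin{align*}
\lambda=\frac{(k-1)\lambda_0+\ell}{k}.
\end{align*}
Then $\lambda(I)=\|\lambda\|_V=1$, and $Q$ and $\lambda^k$ have the same value and the same differential at $I$. By homogeneity they agree to first order at every multiple of $I$. Taylor's theorem at $\ell(h)I$ and~\eqref{eqn:pythagoras} now give a constant $C_1>0$ such that, for $\|h\|_V\le1$,
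\begin{align*}
|Q(h)-\lambda(h)^k|\le C_1x(h)^2,\qquad\max\{|Q(h)|,|\lambda(h)|^k\}\le1-\frac{x(h)^2}{2k}.
\end{align*}
Let $\Delta$ be the set of complex numbers at distance less than $1/(2kC_1)$ from the interval $[0,1]$. Comparing $t$ with the nearest point of $[0,1]$, we find that $S_t=tQ+(1-t)\lambda^k$ satisfies
\begin{align}\label{eqn:lens}
\|S_t\|_V\le1\qquad\text{for all }t\in\Delta .
\end{align}

Let $\phi:\mathbb{D}\to\Delta$ be a conformal bijection with $\phi(0)=1$, and let $z_0=\phi^{-1}(0)$. We have $\|S_t-Q\|_\cM\le2|t-1|$, and $R$ is bounded. Hence there is $0<\varrho<1$ such that
\begin{align}\label{eqn:small}
\|S_{\phi(z)}\|_\cM\le e^{-k(R(\cM)-2\eta)/2}\qquad\text{for }|z|\le\varrho\text{ and all }\cM\in\fF.
\end{align}
Expand $(S_{\phi(z)})^{n/k}=\sum_{i\ge0}z^iP_{n,i}$, where each $P_{n,i}$ is a homogeneous polynomial of degree $n$. Cauchy's estimates, applied to~\eqref{eqn:lens} and~\eqref{eqn:small}, give
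\begin{align*}
\|P_{n,i}\|_V\le1,\qquad\|P_{n,i}\|_\cM\le\varrho^{-i}e^{-n(R(\cM)-2\eta)/2}.
\end{align*}
At $z=z_0$ the series sums to $\lambda^n$. Define $\beta>0$ by $\beta\log(1/\varrho)=\eta/4$, and put $H_n=\sum_{i\le\beta n}z_0^iP_{n,i}$. Then
\begin{align*}
\|H_n-\lambda^n\|_V\le\frac{|z_0|^{\beta n}}{1-|z_0|},\qquad\|H_n\|_\cM\le(\beta n+1)\,e^{n\eta/4}\,e^{-n(R(\cM)-2\eta)/2}.
\end{align*}
Neither $z_0$ nor $\beta$ depends on $n$, so the lemma follows.
\end{proof}

\subsection{From Polynomials to Measurements}

Let $H$ be a homogeneous polynomial of degree $n$ on the space of matrices of a given size. There is a unique linear functional $\widetilde H$ on the $n$-th tensor power of this space that is invariant under permutations of the factors and satisfies $\widetilde H(Y^{\otimes n})=H(Y)$.

\begin{lem}\label{lem:polar}
Let $\mathcal{X}$ be the space of $d_1\times d_2$ matrices, and let $d=\max\{d_1,d_2\}$.
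\begin{itemize}
\item[(i)] Every homogeneous polynomial $H$ of degree $n$ on $\mathcal{X}$ satisfies
\begin{align*}
|\widetilde H(Z)|\le(n+1)^{d^2}\,\|Z\|\max_{\|Y\|\le1}|H(Y)|\qquad\text{for all }Z\in\mathcal{X}^{\otimes n}.
\end{align*}
\item[(ii)] For every subspace $\mathcal{Y}\subset\mathcal{X}$ and every $\eps>0$ there is a constant $C$ with the following property. Every homogeneous polynomial of degree $n$ on $\mathcal{Y}$ extends to one on $\mathcal{X}$ whose maximum modulus on the unit ball is larger by a factor of at most $Ce^{\eps n}$.
\end{itemize}
\end{lem}
\begin{proof}
(i) By composing $H$ with a compression we may assume that $d_1=d_2=d$. Averaging $Z$ over permutations leaves $\widetilde H(Z)$ unchanged and does not increase $\|Z\|$. By Schur--Weyl duality we may then write $Z=\bigoplus_\alpha Z_\alpha\otimes I$ and $U^{\otimes n}=\bigoplus_\alpha\pi_\alpha(U)\otimes I$. Here the $\pi_\alpha$ are inequivalent irreducible representations of the unitary group, of dimensions $d_\alpha$.

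Put $w(U)=\sum_\alpha d_\alpha\Tr[Z_\alpha\pi_\alpha(U)^\dagger]$. Schur's orthogonality relations for the Haar measure give
\begin{align*}
Z=\int w(U)\,U^{\otimes n}\dd U,\qquad\int|w|^2\dd U=\sum_\alpha d_\alpha\|Z_\alpha\|_2^2\le\|Z\|^2\sum_\alpha d_\alpha^2 .
\end{align*}
The last sum is the dimension of the space of permutation-invariant operators, which is at most $(n+1)^{d^2}$. The claim follows from $\widetilde H(Z)=\int w(U)H(U)\dd U$.

(ii) Let $\Omega$ be the open unit ball of $\mathcal{X}$. By Cartan's theorem, restriction is a continuous surjection between the Fr\'echet spaces of holomorphic functions on $\Omega$ and on $\Omega\cap\mathcal{Y}$. By the open mapping theorem there is $C$ such that every holomorphic function bounded by $1$ on $\Omega\cap\mathcal{Y}$ has an extension bounded by $C$ on $e^{-\eps}\Omega$. If the function is homogeneous of degree $n$, the degree-$n$ part of the extension is still an extension. It obeys the same bound on $e^{-\eps}\Omega$, and is therefore bounded by $Ce^{\eps n}$ on $\Omega$.
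\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We first prove (i). Take $\lambda$, $k$, $c$ and $H_n$ from Lemma~\ref{lem:approx}. It suffices to treat multiples $n$ of $k$ and to obtain the slack $3\eta$, since fewer than $k$ surplus uses can be ignored and $\eta$ is arbitrary.

The map $h\mapsto hV$ identifies $(\cL(E),\|\cdot\|_V)$ isometrically with a subspace of the operators from $A$ to $B\otimes E$. By the Hahn--Banach theorem, $\lambda$ extends to a functional $Y\mapsto\Tr[XY]$ with $\|X\|_1=1$. Its $n$-th tensor power $\lambda^{\otimes n}$ also has norm one. Extend $H_n-\lambda^n$ to a polynomial $D_n$ by Lemma~\ref{lem:polar}(ii) with $\eps=c/2$, and put
\begin{align*}
\Lambda_n=\lambda^{\otimes n}+\widetilde D_n .
\end{align*}
By Lemma~\ref{lem:polar}(i) the norm of $\widetilde D_n$ tends to zero. Hence
\begin{align}\label{eqn:null}
\|\Lambda_n\|\to1,\qquad\Lambda_n(V^{\otimes n})\to1 .
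\end{align}
For $\cM\in\fF$, the functional $Z\mapsto\Lambda_n(Z(h_\cM V)^{\otimes n})$ on $\cL(E^{\otimes n})$ is permutation invariant and takes the value $H_n(Yh_\cM)$ at $Z=Y^{\otimes n}$. A second application of Lemma~\ref{lem:polar}(i) gives
\begin{align}\label{eqn:alt}
\max_{\|Z\|\le1}\big|\Lambda_n\big(Z(h_\cM V)^{\otimes n}\big)\big|\le(n+1)^{|E|^2}e^{-n(R(\cM)-\eta)/2}.
\end{align}

By the singular value decomposition, there are a reference system $A'$ and unit vectors $|\varphi\rangle\in A'A^{\otimes n}$ and $|\xi\rangle\in A'B^{\otimes n}E^{\otimes n}$ such that
\begin{align*}
\Lambda_n(\,\cdot\,)=\|\Lambda_n\|\,\langle\xi|I_{A'}\otimes(\,\cdot\,)|\varphi\rangle .
\end{align*}
We use $\varphi$ as the input of the test. Let $\tau=\Tr_{E^{\otimes n}}|\xi\rangle\langle\xi|$, and write $F(\tau,\sigma)=\|\sqrt\tau\sqrt\sigma\|_1$. By Uhlmann's theorem,~\eqref{eqn:null} and~\eqref{eqn:alt} imply that $F(\tau,\cN^{\otimes n}(\varphi))\to1$ and, for large $n$,
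\begin{align}\label{eqn:fidelity}
F\big(\tau,\cM^{\otimes n}(\varphi)\big)\le2(n+1)^{|E|^2}e^{-n(R(\cM)-\eta)/2}\qquad\text{for all }\cM\in\fF.
\end{align}

By Assumption~\ref{ass} we can cover $\fF$ by finitely many closed sets such that $\cM\le e^\eta\cM'$ whenever $\cM$ and $\cM'$ lie in the same set. Let $\cM_i$ maximize $R$ on the $i$-th set, and put
\begin{align*}
\sigma=\sum_ie^{n(R(\cM_i)-2\eta)}\,\cM_i^{\otimes n}(\varphi).
\end{align*}
The function $F$ is subadditive in its second argument, because $F(\tau,\sum_i\sigma_i)$ is the trace norm of the block row with entries $\sqrt\tau\sqrt{\sigma_i}$. Thus~\eqref{eqn:fidelity} gives $F(\tau,\sigma)\to0$.

Let the test accept on the projector $\Pi$ onto the positive part of $\tau-\sigma$. The Powers--St{\o}rmer inequality $\|\sqrt\tau-\sqrt\sigma\|_2^2\le\|\tau-\sigma\|_1$~\cite{PowersStormer} yields
\begin{align*}
\Tr[\tau(I-\Pi)]+\Tr[\sigma\Pi]=\tfrac12\big(\Tr\tau+\Tr\sigma-\|\tau-\sigma\|_1\big)\le F(\tau,\sigma)\to0 .
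\end{align*}
Since $\|\tau-\cN^{\otimes n}(\varphi)\|_1\to0$, we obtain $p_n(\cN)\to1$. For large $n$ we also have $\Tr[\sigma\Pi]\le1$. Hence every $\cM$ in the $i$-th set satisfies
\begin{align*}
p_n(\cM)\le e^{n\eta}p_n(\cM_i)\le e^{-n(R(\cM_i)-3\eta)}\le e^{-n(R(\cM)-3\eta)}.
\end{align*}
This proves (i).

We now prove (ii). For $\eps>0$, write $J_{\cM_\zeta}+\eps I=W(\zeta)W(\zeta)^\dagger$ by the Wiener--Masani theorem. The Taylor polynomials of $y=vW(0)W^{-1}$ converge to $y$ in $L^2(\mu)$. Inserting them in~\eqref{eqn:szego} shows that $G(\bM)\le W(0)W(0)^\dagger$. With $D_0=\Dmax(\cN\|G(\bM))$ and $\Xi$ as in~\eqref{eqn:tester}, it follows that
\begin{align*}
\log p(\cN)&\le nD_0+\log\big\|\Xi^{1/2}W(0)^{\otimes n}\big\|_2^2\\
&\le nD_0+\int\log\Tr\big[\Xi\,(J_{\cM_\zeta}+\eps I)^{\otimes n}\big]\dd\mu .
\end{align*}
The second step is Jensen's inequality for the logarithm of the norm of the bounded holomorphic function $\Xi^{1/2}W^{\otimes n}$. Letting $\eps\to0$ gives~\eqref{eqn:jensen}. The last assertion follows by choosing a loop that violates~\eqref{eqn:loop}, and using $p\le1$ outside $\fF$.
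\end{proof}

\begin{remark}
The proof of~\eqref{eqn:jensen} uses only the positivity of $\Xi$. It needs neither Assumption~\ref{ass} nor a definite order of the channel uses. Also, after Lemma~\ref{lem:peak} the proof of (i) uses only~\eqref{eqn:peak}. So under Assumption~\ref{ass}, a rate function belongs to $\cR(\cN)$ if and only if polynomials as in~\eqref{eqn:peak} exist for every $\eta>0$. Loops certify upper bounds on $\Dl$, these polynomials certify lower bounds, and there is no gap between them.
\end{remark}

\section{Conclusion and Discussion}

We have determined the error exponents of sequential decision problems with finitely many answers, for compact families of finite-dimensional channels with a common Choi support. The exponents are described by the loop inequalities~\eqref{eqn:loop}. They coincide under the expectation and probabilistic constraints, and reusing residual states does not improve them. The expected number of uses needed to rule out a finite set of channels lies, to first order, between the largest of the pairwise costs and their sum. For qubit states it can be arbitrarily close to the sum.

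Two questions remain open. The first is whether the support assumption can be removed. Our converse does not need it, but Lemma~\ref{lem:peak} relies on the fact that a small linear perturbation of the Kraus operators changes all the norms $\|\cdot\|_\cM$ only slightly. This fails when the alternatives have different supports. The second question is quantitative. We have no bound on the number of arcs needed to approximate~\eqref{eqn:intro}, or on the block length needed to approach it. In particular, our results do not give an efficient algorithm for evaluating $\Dl$.

\end{document}
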